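# Single-Hazard Threat Functions Control Tail Risk among Independent Hazards up to a Square-Root Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent among $N$ hazards faces a safety problem whose state space is exponential in $N$. A common remedy computes a threat function for each hazard alone, under a baseline policy that ignores the hazards, and adds the results. We ask how much such a decomposition must lose against a policy that reacts to all hazards at once. We assume that the hazards are independent given the actions, that each contributes a danger in $[0,1]$, and that the agent's own motion is deterministic. We introduce an *entropic threat function*, whose sum over hazards bounds the tail risk of the corresponding greedy policy. Suppose that some policy keeps the total danger at most $k$, except with probability $c<1/2$. We prove that a suitable randomized baseline then certifies the same $c$ at the threshold $k+5\sqrt{k\ell}+25\ell$. Here $\ell=\log(4J)$, and $J$ counts the action sequences that the policy can produce. The margin does not depend on $N$, on the state spaces or on $c$. Its order is optimal for this certificate, and it is negligible when $k\gg\ell$. Consequences include the exact large-deviation exponent of optimal feedback control for identical hazards, and a reward-independent safety filter that is nearly lossless up to a similar margin. Training the baseline is a convex problem, linear in size in $N$ but in general exponential in the horizon.

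**Keywords:** safe reinforcement learning · threat decomposition · rare events

## 1 Introduction

Reinforcement learning (RL) is often proposed for systems in which one decision affects many separate sources of danger. A vehicle steers among pedestrians, and a grid operator sends one signal to thousands of loads. If the sources contribute dangers $d_1,\dots,d_N$, the safety requirement leads to the constrained Markov decision process (CMDP)

$$\max_\pi\ \mathbb E^\pi[R]\quad\text{s.t.}\quad \mathbb P^\pi(D>k)\le c,\qquad D=\sum_{n=1}^N d_n. \tag{1}$$

The joint state space is exponential in $N$, and $c$ may be far too small for sampled trajectories to reveal a violation.

Maeda et al. [14] split a CMDP into a reconnaissance MDP (R-MDP) and a planning MDP (P-MDP). The first learns a threat function, which measures the expected future danger. The second seeks reward among the actions that this function permits. For many hazards, they bound the threat by a sum of single-hazard threats, each learned in a simulator containing one obstacle. This requires a *blind* baseline policy, meaning one that does not observe the hazards.

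Blindness looks like a serious restriction. The sum measures the risk of not reacting, so it treats a hazard that can be dodged like one that cannot. Section 5.1 gives a task in which acting greedily on this sum collides with probability above $0.04$ for every blind baseline, although $10^{-12}$ is achievable. It is natural to suspect that near-optimal safety requires reconnaissance of the joint system.

We show that it does not, up to a square-root margin in $k$. The baseline remains blind and each threat function still involves one hazard. We change the recursion, taking an ordinary average over the baseline's actions and an exponential average over the hazard's moves. The baseline's randomness then accounts for the value of feedback.

We work with independent hazards, dangers in $[0,1]$ and deterministic motion of the agent. In this setting we prove the following.

1. The sum of the entropic threats bounds the tail risk of its greedy policy (Theorem 1).
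2. With the right baseline, this bound matches every policy, at every risk level $c<1/2$, once $k$ is raised by $O(\sqrt{k\ell}+\ell)$. Here $\ell\le\log(4|A|^T)$ for $T$ decisions from an action set $A$ (Theorem 2). This is the main result.
3. The resulting P-MDP is safe at a similarly raised threshold for every planner, and is nearly lossless for every reward when $c$ is small (Theorem 3).
4. The order of the margin is optimal for this bound, and the assumption of deterministic motion cannot be dropped (Section 5).

Theorem 2 gives near-optimality when $k\gg\ell$. When no collision at all is tolerated, we obtain a weaker comparison with the optimum (Corollary 2) and a safety guarantee whose exponent does not depend on the horizon (Theorem 4).

Section 2 fixes the model and Section 3 states the main results. Section 4 turns them into an algorithm. Section 5 analyzes three examples, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the Appendix.

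## 2 Background

The agent takes actions $a_0,\dots,a_{T-1}$ from a finite set $A$. We call the whole sequence $\mathbf a$ a *plan* and write $h_t=(a_0,\dots,a_{t-1})$. Plans belong to a fixed set $\mathcal A\subseteq A^T$. The actions available at $h_t$ are those that can be completed to such a plan. Logarithms are natural.

**Assumption 1.** Hazard $n$ has a countable state space and a fixed initial state $x_0^n$. Given the past and $a_t$, the next states are drawn independently over $n$, with

$$x^n_{t+1}\sim P_n(\cdot\mid x^n_t,h_{t+1}).$$

Its danger is $d_n=d_n(\mathbf a,x^n_T)\in[0,1]$.

The hazards need not be alike. Danger that accumulates over time can be recorded in $x^n_t$. The agent's own position, and any other shared state, is a function of $h_t$. Thus Assumption 1 is the factorization used in [14], specialized to deterministic shared dynamics.

A *policy* $\pi$ may randomize and may use the entire history of $x_t=(x^1_t,\dots,x^N_t)$. We say that $\pi$ *uses at most $J$ plans* if at most $J$ plans have positive probability under it. Every policy qualifies with $J=|\mathcal A|$. A policy with few contingency branches qualifies with a much smaller $J$, whatever the horizon.

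We write $\mathbb E_{\mathbf a}$ for expectation when the fixed plan $\mathbf a$ is executed. The hazards are independent under $\mathbb E_{\mathbf a}$. They are generally dependent under $\mathbb E^\pi$, because the agent's reactions couple them.

## 3 Theory

We begin with the quantities that reconnaissance must compute.

**Definition 1 (Baseline and entropic threat).** A *baseline* $b=(\eta,\lambda)$ consists of a blind policy $\eta(a\mid h_t)$ and a price $\lambda(\mathbf a)\ge0$ for each plan. Extend the price to prefixes by $\lambda(h_t)=\sum_a\eta(a\mid h_t)\lambda(h_ta)$. The *entropic action-threat* $\mathcal T^n$ and *state-threat* $V^n$ of hazard $n$ are given by

$$
\begin{aligned}
V^n_T(\mathbf a,x)&=\lambda(\mathbf a)\,d_n(\mathbf a,x),\\
\mathcal T^n_t(h_t,x,a)&=\log\sum_{x'}P_n(x'\mid x,h_ta)\exp V^n_{t+1}(h_ta,x'),\\
V^n_t(h_t,x)&=\sum_a\eta(a\mid h_t)\,\mathcal T^n_t(h_t,x,a).
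\end{aligned}\tag{2}
$$

This recursion involves no other hazard. It differs from risk-sensitive policy evaluation [10] in that the average over $\eta$ stands outside the logarithm. It therefore does not bound the exponential risk of running $\eta$. It bounds that of the following reactive policy.

**Definition 2 (Score and greedy policy).** For a threshold $K\ge0$, let

$$G_t(h_t,x_t,a)=\sum_n\mathcal T^n_t(h_t,x^n_t,a)-K\lambda(h_ta),\qquad \Phi_t=\sum_nV^n_t(h_t,x^n_t)-K\lambda(h_t).$$

The policy *greedy-$b$* takes an action with the smallest score $G_t$. We call $e^{\Phi_0}$ the *certificate* of $b$.

**Theorem 1.** *Under Assumption 1, suppose that action $a$ is taken at $(h_t,x_t)$ and greedy-$b$ is followed afterwards. Then the conditional probability of $D\ge K$ is at most $\exp G_t(h_t,x_t,a)$. In particular,*

$$\mathbb P^{\text{greedy-}b}(D\ge K)\le e^{\Phi_0}.$$

For a constant price $\lambda>0$, the proof also gives

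$$\mathbb P^{\text{greedy-}b}(D\ge1)\le\frac{\exp(\sum_nV^n_0)-1}{e^\lambda-1}.$$

As $\lambda\to0$, the right side tends to $\sum_n\mathbb E^\eta[d_n]$, the union bound of [14].

Our main result is a converse to Theorem 1.

**Theorem 2.** *Under Assumption 1, let $k\ge0$ and $0<c<1/2$. Suppose that some policy using at most $J$ plans satisfies $\mathbb P^\pi(D>k)\le c$. For any $u\ge0$, let*

$$\ell=\log(4J)+u,\qquad K\ \ge\ k+5\sqrt{k\ell}+25\ell. \tag{3}$$

*Then some baseline has certificate $e^{\Phi_0}\le c\,e^{-u}$ at the threshold $K$.*

Take $J=|\mathcal A|$ and $u=0$, and let $k^*$ be the smallest value-at-risk of $D$ at level $c$ over all policies. The best certified threshold then lies between $k^*$ and $k^*+5\sqrt{k^*\ell}+25\ell$. This holds for every $N$ and however small $c$ is. No lower bound on transition probabilities is needed.

The proof has three steps.

1. If no baseline succeeds, convex duality produces a perturbation of each hazard. Against every plan, the perturbed system has mean danger about $K$ or more, and relative entropy at most about $\log(1/c)+u$.
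2. A reactive agent could still steer toward outcomes on which this perturbation is unusually improbable. We therefore replace the entropy bound by a moment bound. The replacement must be made without knowing the agent's future actions, and Lemma 3 does this for all plans at once.
3. The moment bound survives a union bound over plans. This forces a risk above $c$ on every policy that uses at most $J$ plans.

For identical hazards, the margin vanishes on the exponential scale. This gives a version of Cramér's theorem for feedback control.

**Corollary 1.** *Fix $\mathcal A$ and one hazard satisfying Assumption 1. With $V_0$ denoting its entropic threat, define*

$$I(\theta)=\sup_b\,\{\theta\,\lambda(h_0)-V_0\}.$$

*For $N$ independent copies of the hazard, and every $\theta>0$ in the interior of $\{I<\infty\}$,*

$$\lim_{N\to\infty}-\frac1N\log\,\inf_\pi\mathbb P^\pi(D\ge\theta N)=I(\theta).$$

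The left side concerns policies that see all $N$ hazards. The right side involves one hazard and a baseline that does not see it.

When no collision is tolerated, the margin can be traded for crowd size.

**Corollary 2.** *Under Assumption 1, let each $d_n$ be a collision indicator, let $M\ge25\log(4|\mathcal A|)$ be an integer, and let $c>0$. Suppose that, with $M$ independent copies of every hazard, some policy collides with probability at most $c^M<1/2$. Then in the original system some baseline certifies a collision probability of at most $c$.*

## 4 Reconnaissance and Planning with Entropic Threats

### 4.1 The entropic RP algorithm

The R-MDP becomes the problem of minimizing $\Phi_0$ over baselines. In [14] the baseline for the decomposition is chosen by hand. Here it can be trained. By Lemma 1, $\Phi_0$ is a convex function of the plan probabilities $\eta(\mathbf a)$ and the products $\eta(\mathbf a)\lambda(\mathbf a)$. If each hazard has at most $S$ states, one evaluation of (2) for all hazards takes $O(NT|\mathcal A|S^2)$ operations. The joint system has up to $S^N$ states.

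The factor $|\mathcal A|$ can be exponential in $T$, and the problem is NP-hard in general. To see this, let a plan assign $T$ Boolean variables, and put $\ell=\log(4\cdot2^T)$. For each clause of a 3-SAT formula, introduce $\lceil25\ell\rceil$ deterministic hazards that incur danger 1 when the clause is violated. By Theorems 1 and 2, a certificate of at most $1/4$ exists at $K=25\ell$ exactly when the formula is satisfiable. Theorem 1 remains valid for any smaller family of baselines that one prefers to search.

For the P-MDP, call an action *secure* at $(h_t,x_t)$ if some baseline, its *witness*, gives it a score of at most $\log(c/T)$. Minimizing this score is a problem of the same kind, started from the current state. It does not involve the reward.

**Algorithm 1** Entropic RP algorithm

1. Find a baseline with $\Phi_0\le\log(c/T)$ and store it.
2. At each time $t$, receive an action from the planner.
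   - If the action is secure, execute it and replace the stored baseline by a witness.
   - Otherwise, execute the greedy action of the stored baseline.
3. Train the planner in this environment with any unconstrained RL method.

**Theorem 3.** *Under Assumption 1, let $0<2c<\varepsilon\le1$, and run Algorithm 1 with*

$$\ell=\log(4JT/\varepsilon),\qquad K=k+5\sqrt{k\ell}+25\ell.$$

*Let $\Pi$ be the set of feasible policies of (1) that use at most $J$ plans, and suppose that $\Pi$ is nonempty. Then:*

1. *Step 1 has a solution, and every planner satisfies $\mathbb P(D\ge K)\le c$.*
2. *If the planner is any $\pi\in\Pi$, then with probability at least $1-\varepsilon$ all of its actions are secure.*

*Hence, for every trajectory reward $R\in[0,1]$, the value of the P-MDP is at least $\sup_{\pi\in\Pi}\mathbb E^\pi[R]-\varepsilon$.*

With $J=|\mathcal A|$, the comparison is with the optimum of (1). The first statement applies to every episode of training.

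### 4.2 Short-lived hazards and long horizons

In a long navigation task, $\sum_nV^n_0$ grows with the horizon while the threshold stays at one collision. If each hazard matters for a limited time, weighting the hazards by age avoids this growth.

**Theorem 4.** *Under Assumption 1, let $\tau\ge1$. Suppose that hazard $n$ stays at $x^n_0$ up to a fixed time $t_n\le T-\tau$, and that $d_n\in\{0,1\}$ is determined by $(h_{t_n+\tau},x^n_{t_n+\tau})$. Take a baseline with constant price $\lambda$ such that*

$$\sum_{n:\,t_n=t}V^n_t(h_t,x^n_0)\le v\qquad\text{for all }t,h_t.$$

*Let $\gamma=\tau/(\tau+1)$. The policy that minimizes $\sum_{n:\,t_n\le t}\gamma^{t-t_n}\mathcal T^n_t(h_t,x^n_t,a)$ over $a$ satisfies*

$$\mathbb P(D\ge1)\le T\exp\big((\tau+1)v-\lambda/e\big).$$

## 5 Examples

We use three explicit tasks to examine (i) what the entropic recursion gains, (ii) whether the margin can be reduced, and (iii) whether shared noise can be allowed.

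### 5.1 Two Roads

The agent first chooses a wide road or a narrow one. On the wide road, each hazard appears with probability $q$, in a uniformly random one of $w\ge2$ lanes. The agent sees the hazards and then picks a lane. The narrow road has one lane, which each hazard occupies with probability $q/(2w)$. Each hazard in the agent's lane contributes danger 1. Put $p=Nq/w$.

Under every blind baseline, the ordinary threats sum to $p$ on the wide road and to $p/2$ on the narrow road. The greedy rule of [14] therefore takes the narrow road. It collides with probability at least $1-e^{-p/2}$, as does every blind policy.

Now let $\eta$ take the wide road and a uniform lane, with a constant price. Recursion (2) gives

$$\Phi_0=N\log\big(1+q(e^{\lambda/w}-1)\big)-K\lambda.$$

For $p<1$, $K=1$ and $\lambda=w\log(1/p)$, the certificate is at most $(pe^{1-p})^w$. At $p=0.1$ and $w=20$ this is below $10^{-12}$, whereas $1-e^{-p/2}>0.04$.

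There is also a gap in the threshold. For $q=1$, every $K>N/w$ is certified at every risk level by taking $\lambda$ large. Blind policies and the ordinary greedy rule have $\mathbb P(D=N)\ge(2w)^{-N}$, so for smaller $c$ they lose a factor $w$. The certificate of a deterministic baseline is a Chernoff bound for its own plan, and it loses the same factor. Theorem 2 thus needs both the entropic recursion and a randomized baseline.

### 5.2 Minority

After an initial step with no choice, the agent selects $L\ge48$ bits. Each bit has $m$ hazards attached to it. During the initial step every hazard draws a fair bit, and it contributes danger 1 if the agent later matches that bit.

Every plan has mean danger $mL/2$. Jensen's inequality in (2) gives $\Phi_0\ge(mL/2-K)\lambda(h_0)$. Hence every certificate is at least 1 when $K\le mL/2$.

The policy that always chooses a minority bit has

$$D=\frac{mL}2-\frac12\sum_{j=1}^L|S_j|,$$

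where the $S_j$ are independent sums of $m$ fair signs. Since $\mathbb ES_j^2=m$ and $\mathbb ES_j^4\le3m^2$, Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{m/3}$. By Chebyshev's inequality, with probability at least $3/4$,

$$\sum_j|S_j|\ge L\sqrt{m/3}-2\sqrt{mL}\ge L\sqrt{m/12}.$$

Thus $\mathbb P(D>k)\le1/4$ for $k=mL/2-L\sqrt m/7$. Here $\ell=\log(4\cdot2^L)\le L$, so $\sqrt{k\ell}+\ell\le2L\sqrt m$. No certificate is below 1 unless

$$K>k+\tfrac1{14}\big(\sqrt{k\ell}+\ell\big).$$

For $m=1$ the same policy has $D=0$, while a certificate below 1 needs $K>\ell/2$. Both terms of the margin in (3) are therefore necessary. This concerns the certificate, and greedy-$b$ may perform better than is certified.

### 5.3 Shared Coin

This task violates Assumption 1 through a single shared coin. Let $N$ be even. Initially $N$ hazards draw fair signs $x^1,\dots,x^N$, with sum $S$. The agent then either *gambles*, in which case a fair coin selects a sign $\sigma$, or *pays*, in which case it selects $\sigma$ itself. Each hazard with $x^n=\sigma$ contributes danger 1. Paying also triggers $N/2$ further hazards, each of danger 1.

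An agent that gambles when $|S|\le N/2$, and otherwise pays and picks the minority sign, always has $D\le3N/4$.

Now consider any rule that compares sums of single-hazard scores, with fixed tie-breaking. It pays exactly when some affine function $f(x)$ lies in a half-line $U$.

- If it gambles at $x=\mathbf 1$ or at $x=-\mathbf 1$, then $D=N$ with probability at least $2^{-N-1}$.
- Otherwise $f(0)\in U$. For a balanced $x$, at least one of $f(x)$ and $f(-x)$ then lies in $U$. The rule pays there, and $D=N$.

For $c<2^{-N-1}$, every such rule loses $N/4$ in the threshold. Theorem 2 therefore does not extend to random shared dynamics, whatever single-hazard scores are summed.

## 6 Related Work

### 6.1 Decomposition-based approaches

**Sums of value functions.** The closest work is Theorem 3 of Maeda et al. [14], from which we take the factorization, the blind baseline and the two-stage design. Chryssanthacopoulos and Kochenderfer [4] combine single-intruder utilities for aircraft collision avoidance and evaluate the result in simulation. Laroche et al. [13] study sums of local values, including values of a uniformly random policy. Q-decomposition [19] reaches the optimum when its components are evaluated on the global state. We know of no earlier guarantee that compares a sum of single-hazard values with the optimal tail risk of the joint system.

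**Barrier functions.** Recent methods combine pairwise barriers by a soft minimum [6], apply a union bound over pairs [3], or construct a certificate for the composed system [15]. As noted in [6], pairwise conditions need not imply joint safety. In Theorem 1, averaging over one common baseline guarantees an action that controls the whole sum.

**Large populations.** For expected costs, relaxations of weakly coupled MDPs [2] and mean-field limits [9] are well developed. In the mean-field limit an open-loop control is asymptotically optimal. Section 5.1 shows that this fails for tail risk. Dupuis et al. [7] treat risk-sensitive control of many agents that each have their own control. Colcombet et al. [5] study a common action with an almost-sure objective.

### 6.2 Potential and game-based approaches

**Potentials.** Acting greedily on an average over random play is the method of Erdős and Selfridge [8] and of Raghavan's pessimistic estimators [18]. Theorem 1 combines it with the exponential recursion of Howard and Matheson [10]. The age weights in Theorem 4 follow the idea of Miller's argument for avoiding forbidden words [16]. Pegden's local lemma for games [17] is also related.

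**Converses.** Spencer [20] showed that bounds from random play are exact in certain games where the opponent can split its position. Representing the value of a convex dynamic game by a random open-loop opponent is the idea behind stochastic program synthesis [12] and the minimax analysis of online learning [1]. Lemma 2 applies this idea to perturbations of the hazards. Passing from relative entropy to a stronger divergence by smoothing is familiar from the substate theorem [11]. Lemma 3 supplies a version that does not anticipate future actions and that loses nothing in the entropy bound. This is what makes the margin independent of $N$ and $c$.

## 7 Conclusion

For independent hazards with bounded dangers and deterministic shared dynamics, reconnaissance can be carried out one hazard at a time. Entropic threats under a common randomized baseline certify the tail risk of the best reactive policy, up to a margin of order $\sqrt{k\ell}+\ell$. They also define a P-MDP that serves every reward function. Two questions remain open: which systems admit a near-optimal baseline with little memory, and what should replace the sum when noise is shared.

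## References

1. Abernethy, J., Agarwal, A., Bartlett, P., Rakhlin, A.: A stochastic view of optimal regret through minimax duality. COLT (2009)
2. Adelman, D., Mersereau, A.: Relaxations of weakly coupled stochastic dynamic programs. Operations Research 56 (2008)
3. Barthel Sorensen, B., Black, M., Noorani, E., Sapsis, T.: A time-to-collision barrier function approach to collision avoidance for stochastic systems. arXiv:2609.17347 (2026)
4. Chryssanthacopoulos, J., Kochenderfer, M.: Decomposition methods for optimized collision avoidance with multiple threats. J. Guidance, Control, and Dynamics 35 (2012)
5. Colcombet, T., Fijalkow, N., Ohlmann, P.: Controlling a random population. Logical Methods in Computer Science 17 (2021)
6. Derajić, B.: Learning reachability-based safety representations for real-time robot navigation in unknown and dynamic environments. arXiv:2610.16522 (2026)
7. Dupuis, P., Laschos, V., Ramanan, K.: Exit time risk-sensitive control for systems of cooperative agents. Mathematics of Control, Signals, and Systems 31 (2019)
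8. Erdős, P., Selfridge, J.: On a combinatorial game. J. Combinatorial Theory A 14 (1973)
9. Gast, N., Gaujal, B.: A mean field approach for optimization in discrete time. Discrete Event Dynamic Systems 21 (2011)
10. Howard, R., Matheson, J.: Risk-sensitive Markov decision processes. Management Science 18 (1972)
11. Jain, R., Radhakrishnan, J., Sen, P.: Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. FOCS (2002)
12. Krasovskii, A.N., Krasovskii, N.N.: Control under Lack of Information. Birkhäuser (1995)
13. Laroche, R., Fatemi, M., Romoff, J., van Seijen, H.: Multi-advisor reinforcement learning. arXiv:1704.00756 (2017)
14. Maeda, S., Watahiki, H., Ouyang, Y., Okada, S., Koyama, M., Nagarajan, P.: Reconnaissance for reinforcement learning with safety constraints. ECML PKDD (2021)
15. Mazouz, R., Laurenti, L., Lahijanian, M.: Stochastic barrier certificates in the presence of dynamic obstacles. arXiv:2604.20208 (2026)
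16. Miller, J.: Two notes on subshifts. Proc. American Mathematical Society 140 (2012)
17. Pegden, W.: Highly nonrepetitive sequences: winning strategies from the local lemma. Random Structures & Algorithms 38 (2011)
18. Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Computer and System Sciences 37 (1988)
19. Russell, S., Zimdars, A.: Q-decomposition for reinforcement learning agents. ICML (2003)
20. Spencer, J.: Randomization, derandomization and antirandomization: three games. Theoretical Computer Science 131 (1994)

# Appendix

## A Proof of Theorem 1

Given the history and $a_t$, the hazards move independently. Hence

$$\mathbb E\big[e^{\Phi_{t+1}}\mid\text{history},a_t\big]=e^{-K\lambda(h_{t+1})}\prod_ne^{\mathcal T^n_t(h_t,x^n_t,a_t)}=e^{G_t(h_t,x_t,a_t)}.$$

Also $\Phi_t=\sum_a\eta(a\mid h_t)G_t(h_t,x_t,a)$, so the greedy action has $G_t\le\Phi_t$. Thus $e^{\Phi_t}$ is a supermartingale while greedy-$b$ is followed. Finally $\Phi_T=\lambda(\mathbf a)(D-K)$, so $e^{\Phi_T}\ge1$ whenever $D\ge K$. Both claims follow from Markov's inequality. ∎

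## B Proof of Theorem 2

### B.1 Tilts and duality

A *tilt* of hazard $n$ is a sequence of functions $Z^n_t(h_t,x^n_0,\dots,x^n_t)$, bounded above and away from zero, with $Z^n_0=1$ and

$$\sum_{x'}P_n(x'\mid x^n_t,h_{t+1})\,Z^n_{t+1}(h_{t+1},x^n_0,\dots,x^n_t,x')=Z^n_t$$

for every available $a_t$. It is the likelihood ratio of a perturbed hazard that knows its own past and the actions taken so far. Convex combinations of tilts are tilts.

For a family $Z=(Z^1,\dots,Z^N)$ of tilts, put

$$\mathrm{mean}_Z(\mathbf a)=\sum_n\mathbb E_{\mathbf a}[Z^n_Td_n],\qquad \mathrm{KL}_Z(\mathbf a)=\sum_n\mathbb E_{\mathbf a}[Z^n_T\log Z^n_T].$$

The first is linear in $Z$. The second is convex and nonnegative.

**Lemma 1.** *For every baseline, with $\mu(\mathbf a)=\eta(\mathbf a)\lambda(\mathbf a)$,*

$$\Phi_0=\max_Z\sum_{\mathbf a}\Big[\mu(\mathbf a)\big(\mathrm{mean}_Z(\mathbf a)-K\big)-\eta(\mathbf a)\,\mathrm{KL}_Z(\mathbf a)\Big].$$

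*Proof.* Fix a hazard and omit its index. By (2), the equations $\Gamma_0=1$ and $\Gamma_{t+1}=\Gamma_t\exp(V_{t+1}-\mathcal T_t)$ define a tilt, where the threats are evaluated along the trajectory. Telescoping gives

$$\lambda(\mathbf a)d-\log\Gamma_T=V_0+\sum_{t=0}^{T-1}(\mathcal T_t-V_t).$$

Take any tilt $Z$. Draw $\mathbf a\sim\eta$, and then draw the hazard's trajectory with density $Z_T$ relative to its law under $\mathbf a$. The law of $x_0,\dots,x_t$ depends on $\mathbf a$ only through $h_t$. Given these states and $h_t$, the action $a_t$ therefore still has law $\eta(\cdot\mid h_t)$. So each $\mathcal T_t-V_t$ has mean zero, and

$$\sum_{\mathbf a}\eta(\mathbf a)\,\mathbb E_{\mathbf a}\big[Z_T(\lambda(\mathbf a)d-\log Z_T)\big]=V_0-\sum_{\mathbf a}\eta(\mathbf a)\,\mathbb E_{\mathbf a}\Big[Z_T\log\frac{Z_T}{\Gamma_T}\Big].$$

The last sum is an average of relative entropies. It is nonnegative and vanishes at $Z=\Gamma$. Sum over the hazards and use $\lambda(h_0)=\sum_{\mathbf a}\mu(\mathbf a)$. ∎

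**Lemma 2.** *Let $\Lambda>0$, and suppose that every baseline has $\Phi_0\ge-\Lambda$ at the threshold $K$. Then for all $K'<K$ and $\Lambda'>\Lambda$ there is a family $Z$ with*

$$\mathrm{mean}_Z(\mathbf a)\ge K',\qquad \mathrm{KL}_Z(\mathbf a)\le\Lambda'\qquad\text{for every }\mathbf a\in\mathcal A.$$

*Proof.* The set

$$C=\{(y,z)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}:\ y\ge\mathrm{KL}_Z\text{ and }z\le\mathrm{mean}_Z\text{ for some }Z\}$$

is nonempty and convex. It suffices to show that its closure contains $(\Lambda\mathbf 1,K\mathbf 1)$. If it does not, strict separation gives vectors $\eta,\mu$ and a number $\beta>0$ with

$$\sum_{\mathbf a}\big[\mu(\mathbf a)(z(\mathbf a)-K)-\eta(\mathbf a)(y(\mathbf a)-\Lambda)\big]\le-\beta\qquad\text{on }C.$$

Since $y$ can be increased and $z$ decreased without leaving $C$, both vectors are nonnegative. Since $y\ge0$ on $C$, we may add a small positive number to every $\eta(\mathbf a)$ and keep the inequality with $\beta/2$.

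Rescale both vectors so that $\eta$ sums to one, and set $\lambda=\mu/\eta$. The conditional laws of $\eta$, together with $\lambda$, form a baseline. By Lemma 1 it has $\Phi_0<-\Lambda$, a contradiction. ∎

### B.2 Smoothing without anticipation

**Lemma 3.** *Let $Z$ be a tilt of one hazard, let $0<s\le1/2$, and put $\alpha=1/(1-s)$. There is a tilt $M$ such that $M_T\ge Z_T^{1-s}$ and, for every plan,*

$$\mathbb E_{\mathbf a}[M_T^\alpha]\le1+(\alpha-1)\,\mathbb E_{\mathbf a}[Z_T\log Z_T].$$

*Proof.* Let $\mathbb E_t$ denote expectation over $x_t$ given $h_t$ and the hazard's earlier states. Put

$$\xi_t=Z_t/Z_{t-1},\qquad z_t=\mathbb E_t[\xi_t^{1-s}],\qquad\kappa_t=\mathbb E_t[\xi_t\log\xi_t].$$

We have $\mathbb E_t\xi_t=1$. Jensen's inequality, applied under the original law and under the law reweighted by $\xi_t$, gives $e^{-s\kappa_t}\le z_t\le1$. Define

$$M_0=1,\qquad M_t=M_{t-1}+Z_{t-1}^{1-s}\big(\xi_t^{1-s}-z_t\big).$$

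This depends on the actions only through $h_t$, and $\mathbb E_tM_t=M_{t-1}$. By induction,

$$M_t-Z_t^{1-s}=M_{t-1}-z_tZ_{t-1}^{1-s}\ge0.$$

So $M$ is bounded above and away from zero, and it is a tilt.

Write $M_t=w+\rho X$, where

$$\rho=Z_{t-1}^{1-s},\qquad w=M_{t-1}-\rho\ge0,\qquad X=\xi_t^{1-s}+1-z_t.$$

Then $X>0$ and $\mathbb E_tX=1$. The function $w\mapsto\mathbb E_t(w+\rho X)^\alpha-(w+\rho)^\alpha$ has derivative

$$\alpha\big[\mathbb E_t(w+\rho X)^{\alpha-1}-(w+\rho)^{\alpha-1}\big].$$

This is nonpositive by concavity, because $0<\alpha-1\le1$. Comparing with $w=0$ and using $\rho^\alpha=Z_{t-1}$, we obtain

$$\mathbb E_tM_t^\alpha-M_{t-1}^\alpha\le Z_{t-1}\big(\mathbb E_tX^\alpha-1\big).$$

The conditional $L^\alpha$ norm of $\xi_t^{1-s}$ equals 1. Minkowski's inequality therefore gives

$$\mathbb E_tX^\alpha\le(2-z_t)^\alpha\le(2-e^{-s\kappa_t})^\alpha\le1+\alpha s\kappa_t.$$

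The last step holds because, for $y\ge0$, the derivative of $(2-e^{-y})^\alpha$ is at most $\alpha(2-e^{-y})e^{-y}\le\alpha$.

Now take expectations and sum over $t$. The claim follows from $\alpha s=\alpha-1$ and the chain rule $\sum_t\mathbb E_{\mathbf a}[Z_{t-1}\kappa_t]=\mathbb E_{\mathbf a}[Z_T\log Z_T]$. ∎

### B.3 A lower bound for reactive policies

**Lemma 4.** *Let $K,\Lambda>0$, $u\ge0$ and $\ell=\log(4J)+u$. Suppose that a family $Z$ has $\mathrm{mean}_Z(\mathbf a)\ge K$ and $\mathrm{KL}_Z(\mathbf a)\le\Lambda$ for every plan. Then every policy that uses at most $J$ plans satisfies*

$$\mathbb P^\pi\big(D\ge K-4.9\sqrt{K\ell}\big)\ge\min\{1/2,\ 2e^{u-\Lambda}\}.$$

*Proof.* We may assume $K\ge\ell$, since otherwise the event is certain. Multiplying each $d_n(\mathbf a,\cdot)$ by $K/\mathrm{mean}_Z(\mathbf a)$ can only decrease $D$. We may therefore also assume that $\mathrm{mean}_Z(\mathbf a)=K$ for every plan.

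The probability of a trajectory under $\pi$ equals its probability under the corresponding fixed plan, multiplied by action probabilities that are at most one. Hence every nonnegative function $F$ of the trajectory satisfies

$$\mathbb E^\pi F\le J\max_{\mathbf a}\mathbb E_{\mathbf a}F. \tag{4}$$

*Step 1: two entropy inequalities.* Let $f(z)=z\log z-z+1\ge0$. Let $Y>0$ have mean one and let $d\in[0,1]$. From $\mathbb E[df(Y)]\le\mathbb Ef(Y)$ we get

$$\mathbb E[dY\log Y]\le\mathbb E[Y\log Y]+\mathbb E[dY]-\mathbb E[d]. \tag{5}$$

For $z\ge1$ we have $f(z)\ge(z-1)^2/(2z)$. Indeed, the two sides agree to first order at $z=1$, and their second derivatives are $1/z$ and $1/z^3$. The Cauchy–Schwarz inequality then gives

$$\mathbb E[dY]-\mathbb E[d]\le\mathbb E[d(Y-1)_+]\le\sqrt{2\,\mathbb E[dY]\,\mathbb E[Y\log Y]}.$$

Apply this to each $Z^n_T$, sum over $n$, and use Cauchy–Schwarz again. For every plan,

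$$K-\mathbb E_{\mathbf a}D\le g,\qquad g:=\min\{K,\sqrt{2K\Lambda}\}. \tag{6}$$

*Step 2: a smoothed family.* Let $r=\sqrt{3K\ell}$. We construct a family $M$ with

$$\mathrm{mean}_M(\mathbf a)\ge K-2r\qquad\text{for every plan}. \tag{7}$$

If $g\le2r$, take $M^n_t\equiv1$. Then (7) follows from (6).

If $g>2r$, set

$$\delta=\frac rg<\frac12,\qquad s=\frac{\ell}{\delta\Lambda}=\frac{\ell g}{r\Lambda}\le\frac{\ell g^2}{2r^2\Lambda}\le\frac13.$$

Let $Y^n=(1-\delta)Z^n+\delta$. By convexity and (6),

$$\mathrm{KL}_Y(\mathbf a)\le(1-\delta)\Lambda,\qquad\mathrm{mean}_Y(\mathbf a)\ge K-\delta g,\qquad\mathrm{mean}_Y(\mathbf a)-\mathbb E_{\mathbf a}D\le g.$$

Apply Lemma 3 to each $Y^n$, with $\alpha=1/(1-s)$, and call the result $M^n$. Since $y^{1-s}\ge y-sy\log y$, inequality (5) yields

$$\mathrm{mean}_M(\mathbf a)\ge K-\delta g-s(\Lambda+g).$$

Here $\delta g=r$. Also $g(\Lambda+g)\le3K\Lambda$, so $s(\Lambda+g)\le3K\ell/r=r$. This proves (7).

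Write $W=\prod_nM^n_T$ in both cases. When $g>2r$, Lemma 3 and independence under a fixed plan also give

$$\mathbb E_{\mathbf a}W^\alpha\le\exp\big((\alpha-1)(1-\delta)\Lambda\big). \tag{8}$$

*Step 3: the perturbed hazards defeat $\pi$.* Fix a plan. Under the law with density $W$, the dangers are independent and lie in $[0,1]$. Their sum has mean at least $K-2r$.

Put $y=\sqrt{2\ell/K}\le2$. From $e^{-yd}\le1-(y-y^2/2)d$ we obtain

$$\mathbb E_{\mathbf a}[We^{-yD}]\le\exp\big(-(y-y^2/2)(K-2r)\big).$$

Let $B=\{D\ge K-2r-\sqrt{2K\ell}\}$. Markov's inequality gives

$$\mathbb E_{\mathbf a}[W\mathbf 1_{B^c}]\le\exp\big(-y\sqrt{2K\ell}+y^2K/2\big)=e^{-\ell}.$$

By Assumption 1, $\prod_nM^n_t$ is a martingale under $\pi$, so $\mathbb E^\pi W=1$. By (4),

$$\mathbb E^\pi[W\mathbf 1_B]\ge1-Je^{-\ell}\ge1/2. \tag{9}$$

*Step 4: removing the perturbation.* If $g\le2r$, then $W=1$ and (9) says that $\mathbb P^\pi(B)\ge1/2$.

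Otherwise apply Hölder's inequality, (4) and (8). Since $(\alpha-1)(1-s)=s$ and $s\delta\Lambda=\ell$,

$$\frac12\le(\mathbb E^\pi W^\alpha)^{1-s}\,\mathbb P^\pi(B)^s\le Je^{s\Lambda-\ell}\,\mathbb P^\pi(B)^s.$$

As $e^\ell=4Je^u$, it follows that

$$\mathbb P^\pi(B)\ge(2e^u)^{1/s}e^{-\Lambda}\ge2e^{u-\Lambda}.$$

Finally, $2r+\sqrt{2K\ell}=(2\sqrt3+\sqrt2)\sqrt{K\ell}<4.9\sqrt{K\ell}$. ∎

### B.4 Completion of the proof

Since $\Phi_0$ is nonincreasing in $K$, we may take equality in (3). Then $\sqrt K\le\sqrt k+5\sqrt\ell$, and hence $K-5\sqrt{K\ell}\ge k$. By continuity, some $K'\in(0,K)$ satisfies $K'-4.9\sqrt{K'\ell}>k$.

Put $\Lambda=\log(1/c)+u$ and $\Lambda'=\Lambda+\log(3/2)$. Suppose that no baseline has $\Phi_0\le-\Lambda$. Lemma 2 then provides a family to which Lemma 4 applies with $K'$ and $\Lambda'$. Therefore

$$\mathbb P^\pi(D>k)\ge\min\{1/2,\ 2e^{u-\Lambda'}\}=\min\{1/2,\ 4c/3\}>c.$$

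This contradicts the hypothesis on $\pi$. ∎

## C Proofs of Corollaries 1 and 2

*Corollary 1.* Let $p_N=\inf_\pi\mathbb P^\pi(D\ge\theta N)$. At the threshold $\theta N$ we have $\Phi_0=N(V_0-\theta\lambda(h_0))$. Theorem 1 therefore gives $p_N\le e^{-NI(\theta)}$.

Now fix $\theta'>\theta$ with $I(\theta')<\infty$. For large $N$, condition (3) holds with $k=\theta N$, $K=\theta'N$, $J=|\mathcal A|$ and $u=0$. By Theorem 2, every $c$ with $p_N<c<1/2$ satisfies $c\ge e^{-NI(\theta')}$. Hence

$$p_N\ge\min\{1/2,\ e^{-NI(\theta')}\}.$$

The function $I$ is nonnegative and convex, so it is continuous in the interior of its domain. Let $N\to\infty$ and then $\theta'\downarrow\theta$. ∎

*Corollary 2.* Apply Theorem 2 to the replicated system with $k=0$, $K=M$, $J=|\mathcal A|$, $u=0$ and risk level $c^M$. For any baseline, the value of $\Phi_0$ in that system is $M$ times its value in the original system at the threshold 1. Taking $M$-th roots proves the claim. ∎

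## D Proof of Theorem 3

Apply Theorem 2 to a member of $\Pi$ with $u=\log(T/\varepsilon)$. This gives a baseline with $e^{\Phi_0}\le c\varepsilon/T\le c/T$, so Step 1 of the algorithm has a solution.

Call $t$ a *renewal* if $t=0$ or the proposal at time $t$ is secure. At every renewal, the executed action has a score of at most $\log(c/T)$ under the baseline stored afterwards. For an insecure proposal at time 0, this holds because the greedy score is at most $\Phi_0$.

Fix $t$. Consider a second process that agrees with the algorithm through $a_t$ and then ignores the planner, following the greedy policy of the stored baseline. By Theorem 1, in this process the event that $t$ is a renewal and $D\ge K$ has probability at most $c/T$. The two processes can be coupled so that they coincide whenever $t$ is the algorithm's last renewal. Summing over $t=0,\dots,T-1$ proves the first statement.

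For the second statement, run $\pi\in\Pi$ without the filter. Let $p_t$ be the conditional probability of $D>k$ given the history through $a_t$. This is a nonnegative martingale with mean at most $c$. By Doob's maximal inequality, with probability at least $1-\varepsilon$ we have $p_t\le c/\varepsilon$ for all $t$.

Consider a history of positive probability with $p_t\le c/\varepsilon$. Start the hazards at $x_t$ and restrict the plans to the continuations of $h_t$ that begin with $a_t$. This residual problem satisfies Assumption 1. The continuation of $\pi$ uses at most $J$ plans and has risk at most $c/\varepsilon<1/2$.

Theorem 2, with the same $u$, gives a residual baseline whose certificate is at most $(c/\varepsilon)e^{-u}=c/T$. Extend this baseline arbitrarily to the other prefixes. Since the first residual action is forced, that certificate equals $\exp G_t(h_t,x_t,a_t)$. So $a_t$ is secure.

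The filtered and unfiltered runs therefore coincide with probability at least $1-\varepsilon$, and their expected rewards differ by at most $\varepsilon$. ∎

## E Proof of Theorem 4

Let

$$U_t=\sum_{n:\,t_n\le t}\gamma^{t-t_n}V^n_t(h_t,x^n_t).$$

Every term is nonnegative. For $\omega\in(0,1]$, Jensen's inequality gives $\mathbb E[e^{\omega V^n_{t+1}}\mid\text{history},a_t]\le e^{\omega\mathcal T^n_t}$. The hazards with $t_n=t+1$ add at most $v$ to $U_{t+1}$. By independence,

$$\mathbb E\big[e^{U_{t+1}}\mid\text{history},a_t\big]\le\exp\Big(v+\gamma\sum_{n:\,t_n\le t}\gamma^{t-t_n}\mathcal T^n_t(h_t,x^n_t,a_t)\Big)\le e^{v+\gamma U_t}.$$

The last step holds because the minimum of the sum over actions is at most its $\eta$-average, which is $U_t$.

A further use of Jensen's inequality gives $\log\mathbb Ee^{U_{t+1}}\le v+\gamma\log\mathbb Ee^{U_t}$. Since $U_0\le v$, we obtain

$$\log\mathbb Ee^{U_t}\le\frac{v}{1-\gamma}=(\tau+1)v\qquad\text{for all }t.$$

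If $d_n=1$, then $V^n_{t_n+\tau}=\lambda$, and so $U_{t_n+\tau}\ge\gamma^\tau\lambda\ge\lambda/e$. Markov's inequality and a union bound over $t=1,\dots,T$ complete the proof. ∎
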